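# The Regret of Infinitely Many-Armed Bandits with Non-Retainable Arms and Time-Varying Deterministic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite pool from which arms are drawn independently. Each arm carries a deterministic sequence of rewards in $[0,1]$, its value is the average of that sequence, and an abandoned arm cannot be recalled. For constant sequences, David and Shimkin showed, under growth conditions on the tail of the value distribution, that losing recall costs at most a sublogarithmic factor. We show that for arbitrary sequences it makes the regret almost linear, and we determine the order. Let $\epsilon^*$ be the level at which a given bound on the tail function crosses $\sqrt{\ln(1/\epsilon)}/\ln n$. If $\epsilon^*$ lies between $\exp(-c\ln n/(\ln\ln n)^2)$ and a small constant, the minimax regret is $\Theta(n\sqrt{\ln(1/\epsilon^*)}/\ln n)$. For every power-law tail bound this is $\Theta(n\sqrt{\ln\ln n}/\ln n)$, whereas retainable arms allow regret $n^{1-\Omega(1)}$. The lower bound uses a fixed pool and needs no adaptive adversary. The upper bound is attained by one anytime algorithm that does not know the tail.

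**Keywords:** Many-armed bandits · Non-retainable arms · Minimax regret

## 1 Introduction

We consider an agent that uses one item, or *arm*, at a time. At any step it may exchange that arm for a new one, drawn from a large pool. The discarded arm is lost, as when a worker is dismissed or a communication channel is released. Rewards are deterministic, but they may change with time, for instance because market or weather conditions affect all arms. The agent wishes to earn nearly as much as the best arm in the pool. Since it can never sample two arms side by side, it must judge a new arm against rewards that other arms earned under other conditions.

Infinitely many-armed bandits with stationary stochastic rewards were studied in [3,4,17]. David and Shimkin [6,7] studied the deterministic model with an unknown maximal value, including its non-retainable variant. When a fraction $\Theta(d^\beta)$ of the arms is within $d$ of the best, the optimal regret is of order $n^{\beta/(\beta+1)}$. The algorithm of [7] for non-retainable arms comes within a sublogarithmic factor of this order. It stores a value seen earlier and waits for an arm that reaches it, which relies on rewards being constant. Non-stationary pools have been studied under restrictions on the changes, see for example [16].

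Here we place no restriction on the changes and determine the cost of non-retainability. Our results, for rewards in $[0,1]$ and large $n$, are as follows.

- For $1/n\le\epsilon\le1/300$, every policy has regret $\Omega(n\sqrt{\ln(1/\epsilon)}/\ln n)$ on some fixed pool in which a fraction at least $\epsilon$ of the arms is optimal.
- One algorithm, with no inputs, comes within $O(n\sqrt{\ln(1/\epsilon)}/\ln n)$ of the top $\epsilon$ fraction of every pool. This holds simultaneously for all $\exp(-c\ln n/(\ln\ln n)^2)\le\epsilon\le1/2$.

Together these give the minimax order for a wide family of tail bounds, including both examples in [7]. For this family, knowledge of the tail, whose removal is the main challenge posed in [7], does not affect the order of the regret in our model.

The closest earlier work is the *hidden bandit* problem of Feige, Koren and Tennenholtz [10]. There, a switch away from an adversarial decoy leads with probability $p$ to a single reference sequence. They proved an upper bound $O(p^{-1/2}n\ln\ln n/\ln^{1/4}n)$, and a lower bound $\Omega(n/\ln^{3/2}n)$ using two fixed sequences. These bounds carry over to pools in which a constant fraction of the arms share one optimal sequence, and they are the best published bounds we know for our model. They also obtained the order $n/\ln n$ for two sequences at a constant offset, when the policy forgets everything at each switch.

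The lower bound of [10] hides a constant offset under the multi-scale noise of Dekel et al. [8]. That task resembles private continual counting, for which tree noise is now known to be optimal [2,11]. We also use tree noise, but we let the offset of each arm depend on a hidden phase that the noise rotates. Evidence about the arm then telescopes across time scales instead of accumulating. The rotation is in the spirit of dyadic models of the Hilbert transform [14]. Our algorithm builds on the observation that a bounded sequence varies little on most scales [9,10,15], and combines the scales through the maximal Hilbert transform [5,12].

Section 2 defines the model and proves the lower bound. Section 3 gives the basic step of the algorithm. Section 4 derives the anytime algorithm and the minimax rate, and compares with retainable arms. Section 5 concludes.

## 2 Model Formulation and Lower Bound

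A *pool* is a probability distribution $F$ on $[0,1]^n$, unknown to the agent. At time $1$ the agent draws an arm $x\sim F$. At each later time it either keeps its arm, or discards it permanently and draws an independent one. It receives and observes only $r(t)=x_t$, where $x$ is the arm held at time $t$. Policies may be randomized. The *value* of an arm is $\mu(x)=\frac1n\sum_t x_t$, and $\mu^*$ is its essential supremum under $F$.

**Definition 1.** *The regret after $n$ steps is*
$$\mathrm{regret}(n)=n\mu^*-E\sum_{t=1}^n r(t).$$

For constant sequences this is the non-retainable model of [7]. We use the following notation.

- As in [7], the *tail function* is $D_0(\epsilon)=\inf\{d\ge0:F(\mu\ge\mu^*-d)\ge\epsilon\}$, and $D$ denotes a non-decreasing upper bound on it.
- We put
$$\psi_n(\epsilon)=\frac{\sqrt{\ln(1/\epsilon)}}{\ln n},\qquad \epsilon^*(n)=\sup\{\epsilon\in(0,1/2]:D(\epsilon)\le\psi_n(\epsilon)\}.$$
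- The letters $c,C,n_0$ denote positive absolute constants, which may differ between occurrences.

**Theorem 1.** *Let $n\ge n_0$, $1/n\le\epsilon\le1/300$ and $0<\Delta\le c\,\psi_n(\epsilon)$. For every policy there is a pool with $F(\mu=\mu^*)\ge\epsilon$ and $F(\mu\ge\mu^*-\Delta)=1$ on which*
$$\mathrm{regret}(n)\ge n\Delta/100.$$

**Corollary 1.** *If $n\ge n_0$ and $1/n\le\epsilon^*(n)\le1/600$, then every policy has regret at least $c\,n\,\psi_n(\epsilon^*(n))$ on some pool with $D_0\le D$.*

*Proof:* Take $\epsilon=2\epsilon^*(n)$, so that $D(\epsilon)>\psi_n(\epsilon)$, and take $\Delta=c\psi_n(\epsilon)$ with $c\le1$. The tail function of the pool in Theorem 1 vanishes up to $\epsilon$ and never exceeds $\Delta$. Hence it is bounded by $D$. □

*Example 1.* Let $D(\epsilon)=\Theta(\epsilon^{1/\beta})$ for a fixed $\beta>0$. Then $\epsilon^*(n)=(\ln n)^{-\beta+o(1)}$, and the lower bound is of order $n\sqrt{\ln\ln n}/\ln n$.

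The rest of this section proves Theorem 1.

### 2.1 Construction of the Pool

Fix a positive even density $\varphi$ with finite variance such that
$$|\varphi^{(k)}|\le4^{-k}\varphi\qquad\text{for all }k\ge1.\tag{1}$$

To obtain one, convolve $w(x)=(1+x^2)^{-2}$ with an even Schwartz density $\chi$ whose Fourier transform is supported in $[-1/2,1/2]$. Fourier inversion bounds $(1+y^2)^3|\chi^{(k)}(y)|$ uniformly in $k$ and $y$. Both $w(x-y)/w(x)$ and its reciprocal are at most $4(1+y^2)^2$. Hence $|(w*\chi)^{(k)}|\le C\,(w*\chi)$ for all $k$. Dilating and normalizing gives (1).

Put $s=-\varphi'/\varphi$. Then $|s|\le1/4$, and each derivative of $s$ is bounded. For $\eta=(\eta_L,\eta_R)$ let $p(\eta)=\varphi(\eta_L)\varphi(\eta_R)$.

A *phase* is a point of $\mathbb R/2\pi\mathbb Z$. Given a phase $\theta$ and a vector $\eta$, the *splitting rule* produces two phases $\theta_L,\theta_R$ as follows.

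- With probability $1-\delta^2$ it *turns*: $\theta_b=\theta+\delta\zeta_b$ for $b\in\{L,R\}$. The signs $(\zeta_L,\zeta_R)\in\{\pm1\}^2$ have probabilities $\frac14\big(1+\zeta_Ls(\eta_R)-\zeta_Rs(\eta_L)\big)$.
- With probability $\delta^2$ it *resets*: $(\theta_L,\theta_R)$ has density $1+f(\theta,\theta_L,\theta_R,\eta)$ with respect to the uniform law.

The correction $f$ is chosen so that the increments of an arm reveal nothing about its phase. This must hold exactly, because an arm that is held for long exposes very many increments.

**Lemma 1.** *Let $0<a\le\delta\le c$ and $a'=a/((1-\delta^2)\cos\delta)$. Write $d_b=a'\cos\theta_b-a\cos\theta$. There is a function $f$, bounded by $Ca$ together with its first derivatives, for which the splitting rule is a probability kernel with the following properties.*

*(a) For every $\eta$, if $\theta$ is uniform then so is each of $\theta_L,\theta_R$.*

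*(b) If $\eta\sim p$, the law of $\eta+d$ given $\theta$ does not depend on $\theta$.*

*Proof:* Consider the Banach space of smooth functions on $\mathbb R^2$ with finite norm
$$\|u\|=\sup_{\alpha,\eta}|\partial^\alpha u(\eta)|/p(\eta).$$
By (1), $\|p\|=1$. The partial derivatives $\partial_L,\partial_R$ are commuting contractions. By Taylor's formula, translation by $d$ is the operator $e^{-d\cdot\partial}$.

Let $E_0$ denote expectation for the rule with fair independent signs and uniform resets, and set $\zeta=0$ on a reset. When $f=0$, the density of $\eta+d$ is
$$E_0[e^{-d\cdot\partial}u],\qquad u=p-\zeta_L\partial_Rp+\zeta_R\partial_Lp .$$
Write $e^{-z}=1-z+z^2e_2(z)$, with $e_2$ entire. The constant term gives $p$. The linear term vanishes, since
$$E_0d=0,\qquad E_0[d_L\ze_R]=E_0[d_R\zeta_L]=0,\qquad E_0[d_L\zeta_L]=E_0[d_R\zeta_R].$$
The density is therefore $p+\sum_b\partial_bA_b(\theta)$, where
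$$A_b(\theta)=E_0\big[d_b\,(d\cdot\partial)\,e_2(d\cdot\partial)u\big].$$
Both $d$ and $\partial_\theta d$ are $O(a\delta)$ on a turn and $O(a)$ on a reset. Hence $\|A_b\|+\|\partial_\theta A_b\|\le Ca^2\delta^2$.

Now take
$$f=\frac{u_L(\theta,\eta)\cos\theta_L+u_R(\theta,\eta)\cos\theta_R}{\delta^2p(\eta)}.$$
Integration by parts in $\theta_b$ shows that this adds $-a'\sum_b\partial_bT_bV_\theta u_b$ to the density of $\eta+d$, where
$$V_\theta=e^{a\cos\theta\,(\partial_L+\partial_R)},\qquad T_b=E\big[\sin^2\theta_b\;e^{-a'(\cos\theta_L\,\partial_L+\cos\theta_R\,\partial_R)}\big],$$
and the expectation is over independent uniform phases. These operators are within $O(a)$ of $I$ and $I/2$ respectively, so their inverses are bounded. With $E_\theta$ denoting the uniform average, set
$$B_b=(E_\theta V_\theta^{-1})^{-1}E_\theta[V_\theta^{-1}A_b(\theta)],\qquad u_b(\theta,\cdot)=(a'T_bV_\theta)^{-1}(A_b(\theta)-B_b).$$

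The density of $\eta+d$ becomes $p+\sum_b\partial_bB_b$, which proves (b). We have $\|u_b\|+\|\partial_\theta u_b\|\le Ca\delta^2$, which gives the bounds on $f$. In particular $1+f>0$, and $f$ has mean zero in $(\theta_L,\theta_R)$. Finally, $E_\theta u_b=0$, so resets preserve the uniform law. Turns preserve it as well, and (a) follows. □

Choose $J$ with $n/4<2^J\le n/2$, and identify the first $2^J$ times with the leaves of a binary tree of depth $J$ and root $o$. For a small absolute constant $\lambda>0$, put
$$\delta=J^{-1/2},\qquad\lambda_j=\lambda\big((1-\delta^2)\cos\delta\big)^{-j},\qquad a_j=2\delta\lambda_j.$$
For large $J$ we have $a_J\le5a_0$.

The *common noise* consists of $h_o\sim\varphi$ and a vector $\eta_v\sim p$ at each internal node $v$, all independent. If $L,R$ are the children of $v$, set $h_b=h_v+\eta_{v,b}$.

Given this noise, an arm is generated as follows. Its phase $\theta_o$ is uniform. At each internal node $v$ of depth $j$, the splitting rule with $\eta=\eta_v$ and $a=a_j$ gives its phases at the children. Its *signal* at leaf $t$ is
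$$h_t+a_J\cos\theta_t .$$

By Lemma 1(b), $E[d\mid\theta]$ is constant in $\theta$, and by (a) the constant is zero. Thus, averaging over the noise as well,
$$E[a_J\cos\theta_t\mid\theta_o]=a_0\cos\theta_o.\tag{2}$$
Some arms therefore have a lasting advantage. We next show that they cannot be recognized.

### 2.2 The Posterior of the Current Arm

A *schedule* is a fixed partition of the leaves into intervals, called *stays*. Each stay receives its own arm, and the arms are independent given the noise. The *end arms* $\ell(v)$ and $r(v)$ of a node $v$ are those held at its first and last leaves. For $v$ of depth $j$, define
$$X_v=h_v+\tfrac{a_j}{2}\big(\cos\theta_v^{\ell(v)}+\cos\theta_v^{r(v)}\big).$$
At a leaf, this is the signal of the held arm. So the collection $X=(X_v)$ contains all observations, past and future.

**Lemma 2.** *If $\lambda$ is a sufficiently small absolute constant and $J$ is large, then for every schedule and every leaf $t$, the phase of the arm held at $t$ satisfies*
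$$|E[\cos\theta_t\mid X]|\le1/50\qquad\text{almost surely.}$$

*Proof:* We write the posterior as a product of local factors, expand each factor, and pass messages towards $t$.

**The factors.** Let $v$ be an internal node of depth $j$ with children $L,R$. Label the arms $\ell(L),r(L),\ell(R),r(R)$ by $1,2,3,4$ and call them *active* at $v$. Some of them may coincide.

The nodes at which a given arm is active form a connected subtree. Indeed, an active arm is also active at the parent unless its stay lies strictly inside $v$. That happens for at most one $v$ at which the arm is active. By Lemma 1(a), the phase of the arm at the top of this subtree is uniform given the noise. We keep the phases at $v,L,R$ of the arms active at $v$, for all $v$, and integrate out the rest.

Let $Y=(X_L-X_v,\,X_R-X_v)$. Given the phases, $Y$ is a translate of $\eta_v$, and $X_o$ is a translate of $h_o$. Once $X$ is fixed, $\eta_v$ and $h_o$ are therefore functions of the phases, and no Jacobian appears.

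Define a reference law $\nu$ under which the arms are independent. Each has a uniform top phase and splits with $\eta_v$ replaced by $Y$ and with $f=0$. Under $\nu$, the phase increments of an arm are independent of its phase at any one node, and that phase is uniform. Put
$$P_v=\lambda_j\big(\sin\theta_v^{\ell(v)}-\sin\theta_v^{r(v)}\big),$$
which vanishes at the leaves. The posterior has density proportional to $\exp(\Phi_0+\sum_v\Phi_v)$ with respect to $\nu$, where
$$\Phi_0=\ln\varphi(h_o)+P_o,\qquad \Phi_v=\ln\frac{p(\eta_v)}{p(Y)}+\sum_i\ln G_i+P_L+P_R-P_v.\tag{3}$$
Here $i$ ranges over the distinct active arms, and $G_i$ is the likelihood ratio of the true splitting rule to the reference rule. The terms $P$ cancel in the total sum.

**Expansion of a factor.** Let $\partial_i$ be the derivative that rotates the phases of arm $i$ at $v,L,R$ together. In this step, all $O(\cdot)$ bounds are uniform in $Y$ and hold also after applying $\partial_i$. We always have $\Phi_v=O(\lambda)$.

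Suppose that no active arm is reset at $v$. Write $c_k=\cos\theta_v^k$ and $s_b=s(Y_b)$. Then
$$\eta_{v,L}=Y_L-\delta\lambda_j(c_2-c_4)+O(\lambda\delta^2),\qquad \eta_{v,R}=Y_R-\delta\lambda_j(c_3-c_1)+O(\lambda\delta^2).\tag{4}$$
Taylor expansion gives
$$\ln\frac{p(\eta_v)}{p(Y)}=\delta\lambda_j\big[s_L(c_2-c_4)+s_R(c_3-c_1)\big]+O(\lambda\delta^2),\tag{5}$$
$$P_L+P_R-P_v=\lambda_j(\sin\theta_v^3-\sin\theta_v^2)+\delta\lambda_j\big[\zeta^1_Lc_1-\zeta^2_Lc_2+\zeta^3_Rc_3-\zeta^4_Rc_4\big]+O(\lambda\delta^2).\tag{6}$$
Moreover,
$$G_i=\frac{1+\zeta_L^is(\eta_{v,R})-\zeta_R^is(\eta_{v,L})}{1+\zeta_L^is_R-\zeta_R^is_L}=1+O(\lambda\delta).$$
If the error terms in (4) are dropped, $G_i$ has mean exactly $1$ under the reference law of the signs. So $\ln G_i$ is a centered term of size $O(\lambda\delta)$, plus $O(\lambda\delta^2)$.

The reference signs have means $E\zeta_L=s_R$ and $E\zeta_R=-s_L$. Hence the terms in $c_1$ and $c_4$ cancel, in the mean, between (5) and (6). We obtain
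$$\Phi_v=S_v+N_v+O(\lambda\delta^2),\tag{7}$$
where
$$S_v=\lambda_j(\sin\theta_v^3-\sin\theta_v^2)+\delta\lambda_j(s_L-s_R)(c_2-c_3).$$
The term $N_v$ is a function of the signs and of the phases at $v$. It has mean zero over the signs for every value of those phases, and it is $O(\lambda\delta)$ with its first two derivatives. We may therefore evaluate $N_v$ at the phases at $L$, or at $R$, without affecting (7). Note that $\partial_iS_v=0$ unless the stay of arm $i$ begins or ends at the boundary between $L$ and $R$.

**Messages.** A node $w$ divides the factors into those in its subtree and the rest. Under $\nu$, the two groups are conditionally independent given the phases at $w$ of its end arms. Let $M_w$ be the conditional expectation, given these phases, of the product of $e^\Phi$ over one of the groups. We use the subtree if $w$ does not contain $t$, and the other group if it does.

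Then $M_o=e^{\Phi_0}$, and $M_t$ is proportional to the posterior density of $\theta_t$. If $w$ lies within a single stay and does not contain $t$, then $M_w$ is constant, by repeated use of Lemma 1(b).

At an internal node $v$, call the one of $M_v,M_L,M_R$ that is nearest to $t$ *outgoing*. It is the conditional expectation of $e^{\Phi_v}M'M''$, where $M',M''$ are the other two. Let $\Lambda_i(M)=\sup|\partial_i\ln M|$. We claim that if $\Lambda_k(M'),\Lambda_k(M'')\le1$ for all arms $k$, then for every arm $i$ on which the outgoing message depends,
$$\Lambda_i(M_{\rm out})\le\Lambda_i(M')+\Lambda_i(M'')+C_1\lambda\delta^2+C_1\lambda\,\mathbf 1\{\partial_iS_v\not\equiv0\}.\tag{8}$$

To prove this, differentiate under the expectation:
$$\partial_i\ln M_{\rm out}=E^*[\partial_i\Phi_v+\partial_i\ln M'+\partial_i\ln M''],$$
where $E^*$ is the conditional reference law tilted by $e^{\Phi_v}M'M''$. The tilt varies by a bounded factor. Resets thus have probability $O(\delta^2)$, and contribute $O(\lambda\delta^2)$ to $E^*\partial_i\Phi_v$.

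Now condition on there being no reset, and on the phases of all active arms at the outgoing node. Changing the signs moves the other phases by $O(\delta)$, and so changes the tilt by a factor $1+O(\delta)$. The law of the signs is therefore within $O(\delta)$ of its reference law. Consequently the centered term $\partial_iN_v$ has expectation $O(\lambda\delta^2)$. Together with (7), this proves (8).

Finally, sum (8) from the far ends of the tree towards $t$. For a given arm we need only count nodes that contain $t$ or an endpoint of its stay, since the other nodes at which it is active send constant messages. There are at most $3J=3\delta^{-2}$ such nodes. The indicator in (8) occurs at most twice, and the root factor contributes at most $C_1\lambda$, after enlarging $C_1$ if necessary.

By induction, $\Lambda_i(M)\le6C_1\lambda$ for every arm and every message, provided $6C_1\lambda\le1$. Take $6C_1\lambda\le1/50$. Integration by parts gives
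$$|E[\cos\theta_t\mid X]|=\big|E[\sin\theta_t\,(\ln M_t)'(\theta_t)\mid X]\big|\le1/50.\qquad\square$$

### 2.3 Proof of Theorem 1

Let $K=\lfloor\log_3(1/(100\epsilon))\rfloor\ge1$, which is of order $\ln(1/\epsilon)$. Take $K$ independent copies of the construction, so that an arm has one component in each. For $t\le2^J$, set
$$x_t=\mathrm{clip}\Big(\tfrac12+\rho\sum_{k=1}^K(h_t^k+a_J\cos\theta_t^k)\Big),\qquad m_t=\mathrm{clip}\Big(\tfrac12+\rho\sum_{k=1}^Kh_t^k\Big),$$
where $\rho=\Delta/(Ka_J)$ and clip is the projection onto $[0,1]$. Then $|x_t-m_t|\le\Delta$.

Since $a_J\ge2\lambda/\sqrt J$, the variance of $\rho\sum_kh_t^k$ is at most $C\Delta^2J^2/K$. If the constant in the theorem is small enough, then $\Delta\le1/4$, and Chebyshev's inequality gives $|\rho\sum_kh^k_t|\le1/4$ with probability at least $0.99$. On that event,
$$x_t-m_t=\frac\Delta K\sum_k\cos\theta_t^k.\tag{9}$$
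Off that event, the two sides differ by at most $\Delta$.

*The agent.* Fix its random seed and a time $t$. For each partition of $\{1,\dots,t\}$ into stays, form a schedule by extending the last stay. The event that the policy follows this partition is determined by the variables $X$ of that schedule. These events partition the probability space. For a fixed schedule the $K$ copies are independent, so Lemma 2 applies to each copy given the variables $X$ of all copies. By (9),
$$E[r(t)-m_t]\le\Delta/50+\Delta/100=0.03\Delta.\tag{10}$$

*The best arms.* Let $\mathcal G$ be the set of arms with $\cos\theta_o^k\ge1/2$ for all $k$. For every realization of the noise it has mass $3^{-K}\ge100\epsilon$. Let $Z=2^{-J}\sum_{t\le2^J}(x_t-m_t)$. By (2), (9) and $a_J\le5a_0$,
$$E[Z\mid\mathcal G]\ge\Delta/10-\Delta/100=0.09\Delta.$$
Given the noise, let $z$ be the largest number such that $Z\ge z$ has probability at least $\epsilon$. At most one percent of $\mathcal G$ has $Z>z$, and $Z-z\le2\Delta$. Hence $Ez\ge0.07\Delta$.

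*The remaining times.* For $t>2^J$, put
$$x_t=\frac12-\frac{2^J(Z-z)_+}{n-2^J}\in[0,1/2].$$
Given the noise, the value of an arm is now a constant plus $(2^J/n)\min(Z,z)$. So the pool has both properties required in the theorem. The agent earns at most $1/2$ at each remaining time. By (10), its regret averaged over the noise is at least
$$2^J(0.07-0.03)\Delta\ge n\Delta/100.$$
Some realization of the noise gives the required fixed pool. □

## 3 A Refinement Algorithm

The algorithm is built by repeatedly improving a given policy. Call a policy of horizon $m$ *$(\epsilon,A)$-accurate* if, for every pool $F$ on $[0,1]^m$ and every probability measure $Q\le F/\epsilon$, its expected average reward is at least $E_Q\mu-A$.

Let $\pi$ be $(\epsilon/2,A)$-accurate. Its recent reward, increased by $A$, provides a target for new arms. We test an arm against this target over many time scales at once. If arms pass often, playing them improves on $\pi$. If they pass rarely, the test increases the proportion of good arms, and this cannot go on for many rounds.

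For a sufficiently large absolute constant $C_2$, set
$$\kappa=\ln(1/\epsilon),\qquad G=\lceil2\kappa\rceil,\qquad\gamma=A/800,\qquad B=\lceil C_2/\gamma^2\rceil,$$
$$W=1+\frac{C_2}{\gamma\sqrt G},\qquad U=\lceil(B+2)e^W\rceil,\qquad\ell_i=(150BU)^i,\qquad N=\ell_G.$$
The new horizon consists of $N$ *blocks* of $m$ steps. In this section $t$ indexes blocks, and $x(t)$ is the average reward of arm $x$ on block $t$.

For each *generation* $0\le i<G$, define weights
$$\omega_k=\frac1{W_i(k+B\ell_i)}\qquad(\ell_i<k\le U\ell_i),$$
and $\omega_k=0$ otherwise. The normalizer $W_i$ makes the weights sum to $1$. Comparison with an integral gives $W_i\ge W$, so $\omega_k\le1/(B\ell_i)$.

---

**Algorithm 1. The Refinement Algorithm**

1. **Input:** a policy $\pi$ of horizon $m$, and parameters $\epsilon,A$.
2. **Trials.** A trial of generation $i$, center $t$ and length $u\in(\ell_i,U\ell_i]$ occupies blocks $t-u,\dots,t+u$.
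   - Run $\pi$ afresh on each of the blocks $t-u,\dots,t$, and record the average rewards $y(\cdot)$.
   - Run sampler $i$ on blocks $t+1,\dots,t+\ell_i$.
   - Keep the arm $x$ that it returns. After block $t+j$, compute $T_j=\sum_{k\le j}\omega_k\big(x(t+k)-y(t-k)-A\big)$. The arm *fails* at the first $j$ with $T_j<-\gamma$, and otherwise *passes*.
3. **Samplers.** Sampler $0$ draws an arm, keeps it for one block and returns it. Sampler $i+1$ runs up to 50 consecutive trials of generation $i$ and length $U\ell_i$. At the end of each trial it accepts the arm with probability $1/2$ if it passed, and $1/50$ if it failed. The first accepted arm, or the last arm if none is accepted, is kept until $\ell_{i+1}$ blocks have elapsed and is then returned.
4. **Output policy.** Choose $i$ uniformly. Choose each $u\in(\ell_i,U\ell_i]$ with probability $(2u+1)(\omega_u-\omega_{u+1})/128$. With the remaining probability, run no trials. If $u$ is chosen, tile time with trials of generation $i$ and length $u$, at a uniformly random offset, and omit those that do not fit in the horizon. In these trials, drop an arm as soon as it fails. Run $\pi$ afresh on every block not otherwise used.

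---

The probabilities in step 4 sum to at most $3/128$, by summation by parts.

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $0<A\le1$. If $\pi$ is $(\epsilon/2,A)$-accurate, then the output of Algorithm 1 is $(\epsilon,(1-2^{-16})A)$-accurate. Its horizon is $mN$, where*
$$\ln N\le C\big(\sqrt\kappa/A+\kappa\ln(2/A)\big).\tag{11}$$

We use the following classical inequality [5,12]. For $g\in\ell^2(\mathbb Z)$, the maximal Hilbert transform
$$H^*g(t)=\sup_j\Big|\sum_{k=1}^j\frac{g(t+k)-g(t-k)}k\Big|$$
satisfies $\|H^*g\|_2\le C\|g\|_2$. Applying it over many periods gives the same inequality for periodic functions, with the mean-square norm.

*Proof of Theorem 2:* Inequality (11) follows from the choice of parameters.

Fix $F$ and $Q\le F/\epsilon$. For the analysis, extend all arms periodically with period $N$ blocks. Averages over $t$ are taken over one period, and a bar denotes a further average over $i$. Let $g(t)$ be the expected average reward of $\pi$ on block $t$. Define the *slack*
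$$\sigma(t)=g(t)+A-E_Qx(t),$$
and let $\sigma$ be its average.

**Good arms are close to the target.** Let $\mathcal E=\{x(t)>E_Qx(t)\}$. The measure with density $1+\mathbf 1_{\mathcal E}-Q(\mathcal E)$ with respect to $Q$ is a probability measure bounded by $2F/\epsilon$. The accuracy of $\pi$ against this measure gives $\sigma(t)\ge E_Q(x(t)-E_Qx(t))_+$. Hence $\sigma(t)\ge0$ and
$$E_Q\big(g(t)+A-x(t)\big)_+\le2\sigma(t).\tag{12}$$

**The past predicts the target.** Let
$$\xi_i(t)=\max_j\Big|\sum_{k\le j}\omega_k\big(g(t+k)-y(t-k)\big)\Big|,$$
and let $e_i$ be the average of $E\xi_i(t)$. The variables $y(t-k)-g(t-k)$ are independent and centered. By Doob's inequality, replacing $y$ by $g$ costs at most $2/\sqrt B$.

Let $g_i$ be obtained by averaging $g$ over aligned intervals of $\ell_i$ blocks, and write $g=(g-g_i)+(g_i-g_{i+1})+g_{i+1}$.

- Sums of $g-g_i$ over intervals are at most $2\ell_i$ in absolute value. By summation by parts, this term contributes at most $4/B$.
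- The term $g_{i+1}$ contributes at most $1$, and contributes nothing unless $t$ is within $U\ell_i$ of an interval boundary. Such $t$ form a fraction at most $1/B$.
- The factor $k/(k+B\ell_i)$ is increasing and at most $1$. By summation by parts, the middle term contributes at most $4H^*(g_i-g_{i+1})(t)/W$.

The functions $g_i-g_{i+1}$ are orthogonal, and their squared norms sum to at most $1$. By the Cauchy–Schwarz inequality and the choice of $C_2$,
$$\bar e\le\frac7{\sqrt B}+\frac C{W\sqrt G}\le\frac\gamma{16}.\tag{13}$$

Let $f_i(x,t)$ be the probability that a given arm $x$ fails a trial of full length $U\ell_i$ centered at $t$. Let $f_i$ be its average over $t$ and $x\sim Q$. For every $j$,
$$T_j\ge-\xi_i(t)-\sum_k\omega_k\big(g(t+k)+A-x(t+k)\big)_+.$$
Markov's inequality, (12) and (13) give
$$\bar f\le1/16+2\sigma/\gamma.\tag{14}$$

**Either arms pass or there is slack.** Let $q_i(x,t)$ be the density, with respect to $F$, of the arm returned by sampler $i$ when it starts on block $t+1$. This density exists because the sampler draws finitely many arms. Let $p_i(t)$ be the probability that the arm in a full-length trial centered at $t$ passes, and let $p_i$ be its average.

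Such a trial ends in acceptance with a probability $\alpha(t)\le1/2$, and
$$\ln(1-\alpha(t))\ge-2\alpha(t)\ge-p_i(t)-1/25.$$
Given that its arm is $x$, the acceptance probability $\alpha(x,t)$ satisfies, by concavity,
$$\ln\alpha(x,t)\ge-\ln2-f_i(x,t)\ln50.$$

The trials of sampler $i+1$ use independent arms, and their centers $t_1,\dots,t_{50}$ are fixed translates of $t$. Therefore
$$q_{i+1}(x,t)\ge\sum_{j=1}^{50}q_i(x,t_j)\,\alpha(x,t_j)\prod_{j'<j}(1-\alpha(t_{j'})).$$
Let $L_i$ be the average of $E_Q\ln q_i(x,t)$. Jensen's inequality over $j$ yields
$$L_{i+1}\ge L_i+\ln25-2-50p_i-f_i\ln50\ge L_i+1-50p_i-4f_i.$$
Now $L_0=0$. Also $L_G\le\kappa\le G/2$, because $E_Qq_G(x,t)\le1/\epsilon$. Hence $50\bar p+4\bar f\ge1/2$. With (14) and $A=800\gamma$, this gives
$$A\bar p\ge4\gamma-128\sigma.\tag{15}$$

**The gain over $\pi$.** Fix $i$. Away from the ends of the horizon, the output policy runs a trial of length $u$ centered at $t$ with probability $(\omega_u-\omega_{u+1})/128$. Couple these trials as truncations of the full-length one. Let $\tau$ be the lag at which its arm fails, with $\tau=U\ell_i$ if it passes.

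Relative to running $\pi$, the sampler loses at most $\ell_i$ in the sum of block averages. Summing over $u$, the expected gain attributed to $t$ is at least $1/128$ times
$$E\sum_{k\le\tau}\omega_k\big(x(t+k)-g(t+k)\big)-\frac1B.$$
Since $T_\tau\ge-\gamma-2/B$, the sum is at least $A\mathbf 1\{\text{pass}\}-\gamma-2/B-\xi_i(t)$.

Omitted trials affect at most a fraction $1/B$ of the centers. As $\sum_uu(\omega_u-\omega_{u+1})\le2$, they change the average gain by at most $(2/B)/128$. The gain per block is thus at least
$$\frac{A\bar p-\gamma-5/B-\bar e}{128}\ge\frac{A\bar p-2\gamma}{128}\ge\frac\gamma{64}-\sigma,$$
where we used (13) and (15).

Running $\pi$ throughout falls short of $E_Q\mu$ by exactly $A-\sigma$. So the output policy falls short by at most $A-\gamma/64\le(1-2^{-16})A$. □

## 4 Extensions

We now iterate Algorithm 1 and remove its inputs. We then compare the resulting rate with that for retainable arms.

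### 4.1 Anytime Algorithm with an Unknown Tail

A single pull is $(\epsilon2^{-S},1)$-accurate. Applying Algorithm 1 to it $S$ times, with the level doubled at each application, gives a policy $\pi_{\epsilon,S}$. This policy is $(\epsilon,A_S)$-accurate, where $A_S=(1-2^{-16})^S$.

Summing (11) over the applications, its horizon $m_{\epsilon,S}$ satisfies
$$\ln m_{\epsilon,S}\le C\Big(\frac{\sqrt\kappa}{A_S}+(\kappa+S)S^2\Big).\tag{16}$$
Here we used $\sum_{j\ge0}\sqrt{\kappa+j}\,(1-2^{-16})^j\le C\sqrt\kappa$.

To choose among these policies we use Exp3 [1]. With $k$ actions, $M$ rounds and oblivious rewards in $[0,1]$, its expected regret is $O(\sqrt{Mk\ln k})$.

---

**Algorithm 2. The Anytime Algorithm**

For epochs $k=2,3,\dots$, of lengths $T=2^k$:

1. For $j=1,\dots,k$, let candidate $j$ be $\pi_{e^{-j},S}$, with the largest $S$ for which its horizon is at most $T^{1/4}$.
2. Divide the epoch into segments of $\lfloor\sqrt T\rfloor$ steps, and start a new copy of Exp3 over the candidates.
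3. On each segment, repeat the chosen candidate as many times as fit. Report the segment's average reward to Exp3. Play arbitrarily on leftover steps.

---

**Theorem 3.** *Let $\epsilon_n=\exp(-c\ln n/(\ln\ln n)^2)$. For every $n\ge n_0$ and every pool, Algorithm 2 satisfies*
$$\mathrm{regret}(n)\le n\inf_{\epsilon_n\le\epsilon\le1/2}\big\{D_0(\epsilon)+C\psi_n(\epsilon)\big\}.$$

Combined with the lower bound, this gives our main result.

**Corollary 2.** *Suppose that $n\ge n_0$ and $2\epsilon_n\le\epsilon^*(n)\le1/600$. Then*
$$c\,n\,\frac{\sqrt{\ln(1/\epsilon^*(n))}}{\ln n}\;\le\;\inf_{\rm policies}\ \sup_{F:\,D_0\le D}\mathrm{regret}(n)\;\le\;C\,n\,\frac{\sqrt{\ln(1/\epsilon^*(n))}}{\ln n}.$$
*The lower bound holds for policies that know $D$ and $n$. Algorithm 2 attains the upper bound knowing neither.*

*Example 1 (continued).* For every fixed $\beta>0$, the minimax regret is $\Theta(n\sqrt{\ln\ln n}/\ln n)$. The exponent $\beta$ affects only the constant.

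*Example 2.* For $D(\epsilon)=e^{-1/\epsilon}$, the second example of [7], the level $\epsilon^*(n)$ is of order $1/\ln\ln n$. The minimax regret is $\Theta(n\sqrt{\ln\ln\ln n}/\ln n)$. For $D(\epsilon)=(\ln(e/\epsilon))^{-\alpha}$ with fixed $\alpha>1/2$, it is $\Theta(n/(\ln n)^{2\alpha/(2\alpha+1)})$.

*Proof of Corollary 2:* The lower bound is Corollary 1. For the upper bound, take $\epsilon=\epsilon^*(n)/2$ in Theorem 3. By monotonicity, $D(\epsilon)\le\psi_n(\epsilon)$. □

*Proof of Theorem 3:* Fix $\epsilon\in[\epsilon_n,1/2]$ and put $j=\lceil\ln(1/\epsilon)\rceil$. Let $Q$ be $F$ conditioned on $\mu\ge\mu^*-D_0(\epsilon)$, so that $Q\le e^jF$.

Let $S$ be the least integer with $A_S\le C_3\sqrt j/\ln n$. Then $S\le C\ln\ln n$. Take $C_3$ large and the constant in $\epsilon_n$ small. By (16), the horizon of $\pi_{e^{-j},S}$ is at most $n^{1/8}$.

Epochs shorter than $\sqrt n$ contribute $O(\sqrt n)$ in total. In every longer epoch, candidate $j$ is present and is $(e^{-j},A_S)$-accurate. On each complete run it therefore loses at most $A_S$ per step, in expectation, against $Q$.

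Each segment uses fresh arms. The segment rewards of all candidates can thus be generated in advance, and the guarantee of Exp3 applies. It also applies to an unfinished epoch, by setting the later rewards to zero. Exp3 and the leftover steps cost $O(T^{3/4}\ln T)$ in an epoch of length $T$. Summing over epochs,
$$nE_Q\mu-E\sum_{t=1}^nr(t)\le nA_S+O(n^{3/4}\ln n)\le Cn\psi_n(\epsilon).$$
Since $E_Q\mu\ge\mu^*-D_0(\epsilon)$, the claim follows. □

### 4.2 Retainable Arms

If arms can be recalled, the agent may run Exp3 on $k=\lceil(\ln n)/\epsilon\rceil$ arms, drawing each when it is first needed. With probability at least $1-1/n$, one of them has value at least $\mu^*-D(\epsilon)$. Hence
$$\mathrm{regret}(n)\le nD(\epsilon)+1+C\sqrt{nk\ln k}.$$

*Example 1 (continued).* The choice $\epsilon=n^{-\beta/(\beta+2)}$ gives regret $O(n^{(\beta+1)/(\beta+2)}\ln n)$. By Corollary 1, non-retainability multiplies the minimax regret by at least $n^{1/(\beta+2)-o(1)}$. For constant sequences the factor is sublogarithmic [7].

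## 5 Conclusion and Discussion

We determined the order of the minimax regret for non-retainable arms with arbitrary bounded reward sequences, for every tail bound whose critical level satisfies $2\epsilon_n\le\epsilon^*(n)\le1/600$. In this range, neither the horizon nor the tail needs to be known. The obstacle is the inability to compare two arms under the same conditions, and it is present even when all arms are independent draws from one fixed pool.

We have not matched the bounds for critical levels below $\epsilon_n$. Our lower bound uses infinitely many distinct sequences, and does not address pools supported on a bounded number of them. The constants in Algorithm 1 are large, and finding a practical algorithm with the same guarantee is left for future work.
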